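# The rank needed for interior-point inference in fused-lasso state-space models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rank that the low-rank Block-Thomas method of Pnevmatikakis and Paninski needs under a fused-lasso prior with strictly convex smoothing. The state has dimension $d$, there are $b$ Gaussian white-noise measurements per time step, and $a\ge1$ is the ratio of the total variation weight to the $l_1$ weight. When $a$ and $d/(ab)$ are large, we construct data on which every truncation rule must reach rank $(2\sqrt2-o(1))ab$, or else its condition number relative to the true Hessian diverges as the smoothing vanishes. The constant is sharp: in the same limit, and away from the ends of the record, a suitable rule needs rank at most $(2\sqrt2+o(1))ab$ on all data. Near the central path, at every smoothing level, this rule attains relative error $\delta$ with rank $O(ab\log(2/\delta))$. The upper bounds hold with high probability over the measurements, simultaneously for all smooth log-concave likelihoods, provided the record is not exponentially long in $ab$. Two examples show that arbitrary measurements can force full rank, and that truncation at a fixed energy fraction can fail.

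## 1 Introduction

Maximum a posteriori inference in a state-space model leads to Newton systems with a block-tridiagonal Hessian. Eliminating $T$ dense blocks of dimension $d$ takes $O(d^3T)$ operations. Building on Paninski (2010), Pnevmatikakis and Paninski (2012) proposed to store each pivot as its prior value plus a correction of rank $k$. Their low-rank Block-Thomas (LRBT) algorithm takes $O(k^2dT)$ operations, and it handles sparse priors through a sequence of smoothed problems.

The value of the method depends on $k$. For a prior whose memory contracts at rate $r<1$, those authors give the rule of thumb $k\approx b\log(1-\theta)/(2\log r)$, where $\theta$ is the fraction of energy retained. They leave open the choice of $\theta$ and the problem of rigorous a priori rank estimates in nonsmooth models. The obstacle is that the smoothed prior Hessian depends on the data. On a fused, nonzero stretch of the solution its contraction rate tends to one as the smoothing vanishes.

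In this paper we solve the rank problem for their fused-lasso prior with white-noise measurements. Let $a=\lambda_2/\lambda_1$ be the ratio of the total variation weight to the $l_1$ weight. For large $a$ and $d/(ab)$, in the limit of vanishing smoothing and away from the ends of the record, the rank needed on the worst data is

$$(2\sqrt2+o(1))\,b\,\lambda_2/\lambda_1 .$$

The lower bound (Theorem 4.3) applies to every way of truncating the correction. Half of it survives if the filtering precision may be replaced by any diagonal plus low rank matrix. Theorem 3.4 gives the matching upper bound, and Theorem 3.3 gives a bound of the same order along the whole central path. The upper bounds assume neither stability nor a sparse underlying signal.

For comparison, the smoothed prior at the zero path has steady-state rate $r=1-\Theta(a^{-1/2})$, so the rule of thumb evaluated there suggests rank of order $b\sqrt a$. The worst-case dependence on $a$ is the square of this.

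## 2 Problem Setup

Let $X=[x_1,\dots,x_T]$ with $x_t\in\mathbb R^d$, and let $B_t$ be $b\times d$ measurement matrices. Except in Lemma 4.1 and Section 5, their entries are independent $\mathcal N(0,1)$ variables. After division by $\lambda_1$, the smoothed objective is

$$F_\mu(X)=\sum_t\ell_t(B_tx_t)+\sum_{t,i}\phi_\mu(x_{t,i})+a\sum_{t<T,\,i}\phi_\mu(x_{t+1,i}-x_{t,i}),\qquad a\ge1. \tag{1}$$

The negative log-likelihoods $\ell_t:\mathbb R^b\to\mathbb R$ contain the data. They are convex, $C^2$ and bounded below.

We take $\phi_\mu(s)=\mu\phi(s/\mu)$ and $\phi_0(s)=|s|$. Here $\phi$ is even and $C^2$, $\phi'(\infty)=1$, and $\phi''$ is positive and nonincreasing on $[0,\infty)$. This covers $\sqrt{1+s^2}$ and $\log\cosh s$, the two smoothings that Pnevmatikakis and Paninski suggest for priors with no smooth term. For $\mu>0$ the minimizer $X^\mu$ is unique, and these minimizers form the *central path*. As $\mu\to0$ they stay bounded, and their limit points minimize $F_0$.

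The Hessian $H$ of (1) has quadratic form

$$h^\top Hh=\sum_th_t^\top(A_t+V_t)h_t+\sum_{t<T}(h_{t+1}-h_t)^\top E_t(h_{t+1}-h_t), \tag{2}$$

where $A_t=\operatorname{diag}\phi_\mu''(x_t)$, $E_t=a\operatorname{diag}\phi_\mu''(x_{t+1}-x_t)$, $E_T=0$, and $V_t=B_t^\top(\nabla^2\ell_t)B_t$.

The *filtering precision* $S_t$ is defined as follows. Take the terms of (2) that involve only $h_1,\dots,h_t$ and minimize their sum subject to $h_t=v$. The minimum is $v^\top S_tv$. Thus

$$S_1=A_1+V_1,\qquad S_t=A_t+V_t+(S_{t-1}^{-1}+E_{t-1}^{-1})^{-1}. \tag{3}$$

Omitting every $V_t$ gives the prior Hessian $H^0$ and diagonal matrices $S_t^0$. The Block-Thomas pivots are $M_t=S_t+E_t$, and their prior values are $\tilde D_t=S_t^0+E_t$.

**Definition 2.1.** *A sweep is a sequence of symmetric matrices $\tilde S_t$ with $S_t^0\preceq\tilde S_t\preceq\hat S_t$, where*

$$\hat S_1=S_1,\qquad \hat S_t=A_t+V_t+(\tilde S_{t-1}^{-1}+E_{t-1}^{-1})^{-1}.$$

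*Its rank at time $t$ is $k_t=\operatorname{rank}(\tilde S_t-S_t^0)$.*

The LRBT algorithm is a sweep. The definition also allows any other choice of what to discard, including choices that use future data. By induction $\hat S_t\preceq S_t$, and by the Woodbury identity $k_t\le k_{t-1}+b$.

A sweep factors the matrix

$$\tilde H=H-\operatorname{blkdiag}(\hat S_t-\tilde S_t). \tag{4}$$

Indeed, eliminating $h_1,\dots,h_{t-1}$ from $h^\top\tilde Hh$ leaves $h_t^\top\tilde S_th_t$ plus the terms that involve later times. So $\tilde H$ has pivots $\tilde S_t+E_t$ and is positive definite. We measure its quality by $\operatorname{cond}(\tilde H,H)$, the ratio of the extreme eigenvalues of $H^{-1}\tilde H$.

For $u=(u_1,\dots,u_T)$ with $u_t\in\mathbb R^b$ and an interval of times $I$, let $u_I$ be the restriction of $u$ to $I$, and put

$$g_i(I)=\sum_{t\in I}(B_t^\top u_t)_i .$$

If $u_t=-\nabla\ell_t(B_tx_t)$, then summing the gradient of (1) over $I=[p,p']$ gives

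$$g_i(I)=\sum_{t\in I}\Big(\phi'(x_{t,i}/\mu)-\frac{\partial F_\mu}{\partial x_{t,i}}\Big)+a\,(z_{p-1,i}-z_{p',i}), \tag{5}$$

where $z_{t,i}=\phi'((x_{t+1,i}-x_{t,i})/\mu)$ and $z_{0,i}=z_{T,i}=0$.

## 3 Fast Inference under White Noise

### 3.1 Conditions for Short Memory

The vector $u$ in (5) depends on the measurements, so we need estimates that hold for all $u$ at once. We use Gaussian concentration (Boucheron et al., 2013): a $\sigma$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\sigma^2/2}$, and each tail at distance $\tau$ from its mean has probability at most $e^{-\tau^2/2\sigma^2}$.

Given an integer $K$, let $G_i(I)$ be the maximum of $\sum_J|g_i(J)|$ over families of at most $K$ disjoint subintervals $J$ of $I$.

**Lemma 3.1.** *Fix $K\ge1$ and $\eta\in(0,1/2]$. There are $\Lambda_0,c>0$ such that, if $n\ge1$ and $\Lambda=\log(d/n)\ge\Lambda_0$, the following holds with probability at least $1-Te^{-cn\Lambda}$. For every $u$ and every interval $I$ with $b|I|\le Kn$:*

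1. *$\max_i|g_i(I)|\ge(1-\eta)\sqrt{2\Lambda}\,\|u_I\|$.*
2. *$G_i(I)\le(1+\eta)\sqrt{2\Lambda}\,\|u_I\|$ for all but at most $\eta n$ coordinates $i$.*

*Proof.* Put $r=\lceil\eta n\rceil$ and $\eta'=\eta/5$. Let $\Psi$ be the average of the $r$ largest values of $G_i(I)$, and let $\Psi'$ be the average of the $r$ largest values of $|g_i(I)|$. Both are seminorms in $u_I$, and $\Psi'\le\Psi$.

Fix a unit vector $u_I$. Each $G_i(I)$ is a 1-Lipschitz function of the $i$th columns of the $B_t$. Its mean is at most $4K$ by Doob's inequality. Jensen's inequality gives $e^{s\mathbb E\Psi}\le(d/r)e^{4Ks+s^2/2}$ for $s>0$. Hence, for large $\Lambda$,

$$\mathbb E\Psi\le4K+\sqrt{2\log(d/r)}\le(1+2\eta')\sqrt{2\Lambda}.$$

The $g_i(I)$ are independent standard Gaussians. The number that exceed $(1-\eta')\sqrt{2\Lambda}$ is binomial, and its mean divided by $r$ tends to infinity with $\Lambda$. So $\mathbb E\Psi'\ge(1-2\eta')\sqrt{2\Lambda}$ for large $\Lambda$.

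Both averages are $r^{-1/2}$-Lipschitz in the measurements. Therefore

$$(1-3\eta')\sqrt{2\Lambda}\le\Psi'\le\Psi\le(1+3\eta')\sqrt{2\Lambda}$$

except with probability $2e^{-r\eta'^2\Lambda}$. Take a union bound over at most $TKn$ intervals and, for each, an $\eta'$-net of the unit sphere with at most $(3/\eta')^{Kn}$ points. For large $\Lambda$ this gives the stated probability. The triangle inequality extends the bounds to the whole sphere with $3\eta'$ replaced by $\eta$. Both claims follow. □

Put $\beta=\phi'(1)$ and $m=\lceil a\rceil$. Call $X$ *near-central* if $\|\nabla F_\mu(X)\|_\infty\le\beta/2$. Call $t$ an *anchor* of coordinate $i$ if $|x_{t,i}|\le\mu$.

**Lemma 3.2.** *There is an integer $K_1$, depending only on $\phi$, with the following property. Suppose the conclusions of Lemma 3.1 hold with $n=ab$ and $K\ge2K_1$. Then, at any near-central $X$, every interval of length $K_1m$ contains an anchor of all but at most $\eta ab$ coordinates.*

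*Proof.* On an interval $J$ of length $m$, (5) gives $|g_i(J)|\le3.5m$ for every $i$. Part 1 of Lemma 3.1 gives $\sqrt{2\Lambda}\|u_J\|\le7m$. Squared norms add, so on an interval $I$ of length $K_1m$, part 2 gives

$$G_i(I)\le11m\sqrt{K_1}$$

for all but $\eta ab$ coordinates.

Suppose coordinate $i$ has no anchor in $I$. Split $I$ into maximal runs of constant sign, and multiply (5) on each run by that sign. Each time step contributes at least $\beta/2$. Each end of a run contributes at least $a\beta$ if it is a sign change, and at least $-a$ if it is an end of $I$.

If there are at most $K_1$ runs, then $G_i(I)\ge\beta K_1m/2-2m$. Otherwise there are at least $K_1-1$ interior runs, and $G_i(I)\ge2a\beta(K_1-1)$, which implies the same bound. For large $K_1$ this exceeds $11m\sqrt{K_1}$. □

### 3.2 The Prior-Weighted Sweep

We truncate relative to the prior, as Spantini et al. (2015) do for static inverse problems. Fix a tolerance $\delta\in(0,1)$ and a period $L_\delta=qK_1m$, where $q=\lceil C_1\log(2/\delta)\rceil$ and $C_1$ is a large constant depending on $\phi$.

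When $L_\delta$ divides $t$, let $\Omega_t$ be the diagonal matrix obtained at time $t$ by starting the recursion for $S^0$ afresh at time $t-L_\delta+1$. At other times put $\Omega_t=0$.

> **Algorithm 1** Prior-Weighted Sweep
>
> For $t=1$ to $T$:
>
> 1. Compute $S_t^0$ and $\Theta_t=\frac{\delta}{2T}S_t^0+\frac\delta2\Omega_t$. Cost $O(d)$.
> 2. Form $\hat S_t-S_t^0$ in factored form. Cost $O((k_{t-1}+b)^2d)$.
> 3. In $\Theta_t^{-1/2}(\hat S_t-S_t^0)\Theta_t^{-1/2}$, replace every eigenvalue that is at most 1 by 0. Undo the scaling to obtain $\tilde S_t-S_t^0$. Cost $O((k_{t-1}+b)^2d)$, by a thin SVD.

The variational definitions give $h_t^\top S_t^0h_t\le h^\top H^0h$ for each $t$, and $\sum_th_t^\top\Omega_th_t\le h^\top H^0h$. Since $0\preceq\hat S_t-\tilde S_t\preceq\Theta_t$, equation (4) shows that at every $X$,

$$(1-\delta)H\preceq\tilde H\preceq H. \tag{6}$$

Since $\hat S_t\preceq S_t$, the rank $k_t$ is at most the codimension of any subspace on which

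$$v^\top(S_t-S_t^0)v\le v^\top\Theta_tv. \tag{7}$$

**Theorem 3.3.** *There are $C,c>0$, depending only on $\phi$, such that the following holds with probability at least $1-T(ab/d)^{cab}$. For all likelihoods, all $\mu>0$, all $\delta\in(0,1)$ and all near-central $X$, Algorithm 1 has*

$$\max_tk_t\le Cab\log(2/\delta).$$

*Proof.* Use Lemma 3.1 with $n=ab$, $K=2K_1$ and $\eta=1/2$. If $\Lambda<\Lambda_0$, the bound $k_t\le d$ suffices.

Otherwise let $L_\delta$ divide $t$, and split the period $[p,t]$ ending at $t$ into $q$ blocks of length $K_1m$. By Lemma 3.2, all but $qab$ coordinates have an anchor in every block. Fix such a coordinate $i$.

Let the scalar sequence $h$ minimize the prior energy of this coordinate on $[p,t]$, subject to $h_t=1$. Its energy is $(\Omega_t)_{ii}$, and its optimality conditions are

$$(E_s)_{ii}(h_{s+1}-h_s)=\sum_{\tau=p}^s(A_\tau)_{ii}h_\tau,\qquad p\le s<t. \tag{8}$$

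So $h$ is positive and increasing. At an anchor $\tau$ we have $(A_\tau)_{ii}\ge\phi''(1)/\mu$, while always $(E_s)_{ii}\le a\phi''(0)/\mu$. Thus $h_{\tau+m}\ge(1+\varrho)h_\tau$ whenever $\tau+m\le t$, where $\varrho=\phi''(1)/\phi''(0)$. Using an anchor from every second block gives $h_p\le(1+\varrho)^{-\lfloor q/2\rfloor}$.

The sequence $(h-h_p)/(1-h_p)$ vanishes at $p$ and equals 1 at $t$. Extend it by zero to earlier times. For large $C_1$, its prior energy on $[1,t]$ is at most

$$(1-h_p)^{-2}(\Omega_t)_{ii}\le(1+\delta/2)(\Omega_t)_{ii}.$$

These sequences linearly extend any $v$ that vanishes on the exceptional coordinates to a path ending at $v$. Require also that all $bL_\delta$ measurements of this path in $[p,t]$ vanish. The path then has no likelihood energy, so $v^\top S_tv\le(1+\delta/2)v^\top\Omega_tv$. As $S_t^0\succeq\Omega_t$, inequality (7) holds.

Hence $k_t\le qab+bL_\delta$ at multiples of $L_\delta$. Before the first multiple, and after each one, the rank grows by at most $b$ per step. So $k_t\le qab+2bL_\delta$ throughout. □

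### 3.3 The Nonsmooth Limit

As $\mu\to0$, comparing an interval with its two halves gives an explicit constant.

**Theorem 3.4.** *Fix $\epsilon\in(0,1)$. There are $C,c>0$, depending on $\epsilon$ and $\phi$, such that if $a\ge C$ and $d\ge Cab$, the following holds with probability at least $1-T(ab/d)^{cab}$. For all likelihoods and all $\delta\in(0,1)$, once $\mu$ is sufficiently small, Algorithm 1 at $X^\mu$ has*

$$k_t\le(2\sqrt2+\epsilon)ab\qquad\text{for }Ca\le t\le T-Ca.$$

*Proof.* Let $\gamma>0$ be small in terms of $\epsilon$ and $\phi$, and assume $a\ge1/\gamma$. Use Lemma 3.1 with $n=ab$, $K=8K_1$ and $\eta=\gamma^3$.

It suffices to prove the bound, for each fixed $t$, along a subsequence of any sequence $\mu\to0$. We may therefore assume that $X^\mu$ converges, that the set of anchors is fixed, and that every ratio $x^\mu_{s,i}/\mu$ converges in $[-\infty,\infty]$. Call $s$ *free* for $i$ if this limit is infinite. Let $u$ be the limit of the vectors in (5). Then $|g_i(I)|\le|I|+2a$ for all $i$ and $I$.

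Let $J_i$ be the maximal interval of free times containing $t$, or the empty set if $t$ is not free. Apply Lemma 3.2 on each side of $t$. For all but $2\eta ab$ coordinates, $J_i$ lies strictly within distance $K_1m$ of $t$, and so $|J_i|\le4K_1a$.

Consider such a nonempty $J_i$. On each of its maximal runs $J$ of constant sign, (5) gives $|g_i(J)|=|J|+2a$ in the limit. Summing over all runs, or over $K$ of them if there are more, gives $G_i(J_i)\ge|J_i|+2a$.

Round the ends of $J_i$ outward to the grid $t+\lceil\gamma a\rceil\mathbb Z$, obtaining an interval $I$. There are $O(\gamma^{-2})$ possible intervals $I$. Each half of $I$ has length at most $|J_i|/2+3\gamma a$. Apply part 1 of Lemma 3.1 to the two halves and part 2 to $I$. Apart from $O(\gamma)ab$ coordinates in total,

$$|J_i|+2a\le G_i(I)\le\frac{1+\eta}{1-\eta}\,\sqrt2\,\Big(\frac{|J_i|}2+2a+3\gamma a\Big).$$

This rearranges to $|J_i|\le(2\sqrt2+O(\gamma))a$. Put $L=\lceil(2\sqrt2+\epsilon/3)a\rceil$. For small $\gamma$, all but $\epsilon ab/3$ coordinates have a time $\tau_i\in[t-L,t]$ that is not free. At that time $(A_{\tau_i})_{ii}$ is at least a positive constant times $1/\mu$.

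Let $v$ vanish on the exceptional coordinates, and let $h$ be the path that attains $v^\top S_t^0v$. It depends linearly on $v$. By (8) with $p=1$, each $|h_{s,i}|$ is nondecreasing in $s$. Therefore

$$\sum_{s\le t-L}\|h_s\|^2\le T\sum_ih_{\tau_i,i}^2=O(\mu)\,v^\top S_t^0v .$$

Impose the $bL$ further conditions $B_sh_s=0$ for $t-L<s\le t$. The $V_s$ stay bounded, so using $h$ as a trial path gives $v^\top(S_t-S_t^0)v=O(\mu)\,v^\top S_t^0v$. For small $\mu$ this implies (7). Hence $k_t\le bL+\epsilon ab/3\le(2\sqrt2+\epsilon)ab$. □

## 4 A Matching Lower Bound

### 4.1 From Dual Constraints to Rank

Write $\mathcal BX=(B_tx_t)_t$, and let $R(X)$ be the penalty in $F_0$. A *box* is a path that equals $+1$, or equals $-1$, in one coordinate throughout an interval $I$, and is zero elsewhere. Its penalty is

$$\pi(I)=|I|+a\,\mathbf 1\{1\notin I\}+a\,\mathbf 1\{T\notin I\}.$$

Call $u$ *feasible* if $|g_i(I)|\le\pi(I)$ for all $i$ and $I$. A box $f$ is *tight* if $\langle u,\mathcal Bf\rangle=R(f)$.

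The *layers* of $X$ are the boxes of sign $\sigma$ on the connected components of the sets $\{t:\sigma x_{t,i}>c\}$, for $c>0$ and $\sigma=\pm1$. Integrating over $c$ writes $X$ as a positive combination of its layers, and $R(X)$ as the same combination of their penalties.

**Lemma 4.1.** *Let the $B_t$ be arbitrary, with $d>b$. Let $u$ be feasible and let $\bar X$ be a nonnegative combination of tight boxes. Take the Gaussian likelihoods $\ell_t(\cdot)=\frac12\|y_t-\cdot\|^2$ with $y=\mathcal B\bar X+u$. Let $\mu\to0$ along a sequence on which $X^\mu\to X^*$, and evaluate all Hessians at $X^\mu$.*

1. *$\mathcal BX^*=\mathcal B\bar X$. Every layer $f$ of $X^*$ is tight and satisfies $f^\top H^0f\to0$.*
2. *If no tight box in coordinate $i$ covers exactly one of $s$ and $s+1$, then $\mu(E_s)_{ii}$ is bounded away from zero. If every tight box covers all or none of $[p,t]$, then $S_t\succeq\frac12\sum_{s=p}^tB_s^\top B_s$ for small $\mu$.*
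3. *Let $[p,t]$ be as in part 2. Let $\mathcal F$ be a space spanned by layers of $X^*$ on which $h\mapsto(B_sh_s)_{s\ge p}$ is injective. Let $r$ be the rank of $h\mapsto(B_sh_s)_{s>t}$ on $\mathcal F$. Then any sweeps with $k_t<\dim\mathcal F-r$ have $\operatorname{cond}(\tilde H,H)\to\infty$.*

*Proof.* The layer decomposition gives $R(X)\ge\langle u,\mathcal BX\rangle$, with equality exactly when all layers of $X$ are tight. Equality holds at $\bar X$ because $R$ is sublinear. Hence

$$F_0(X)-F_0(\bar X)=\tfrac12\|\mathcal B(X-\bar X)\|^2+R(X)-\langle u,\mathcal BX\rangle .$$

This vanishes at the minimizer $X^*$, so $\mathcal BX^*=\mathcal B\bar X$ and the layers of $X^*$ are tight. The energy $f^\top H^0f$ of a layer involves $\phi_\mu''$ only at values and jumps with nonzero limits. It tends to zero because $\phi''$ is monotone and integrable on $[0,\infty)$, so that $s\phi''(s)\to0$. This proves part 1. It also shows that $y-\mathcal BX^\mu\to u$.

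For part 2, suppose $|x^\mu_{s+1,i}-x^\mu_{s,i}|/\mu\to\infty$ along a subsequence. Passing to a further subsequence, assume that the entry of larger modulus is at a fixed $s'\in\{s,s+1\}$ and has a fixed sign, say positive. Assume also that all the ratios $(x^\mu_{\tau,i}-x^\mu_{s',i})/\mu$ converge in $[-\infty,\infty]$.

Let $I$ be the maximal interval around $s'$ on which this limit is not $-\infty$. Then $x^\mu_{\tau,i}/\mu\to\infty$ on $I$, and (5) gives $g_i(I)=\pi(I)$ in the limit. This tight box covers exactly one of $s$ and $s+1$, a contradiction. So the scaled jump is bounded, which gives the first claim. The second follows from the first and the inequality

$$\tfrac12\sum_{s=p}^t\|B_sh_t\|^2\le\sum_{s=p}^t\|B_sh_s\|^2+C\sum_{s=p}^{t-1}\|h_{s+1}-h_s\|^2,$$

where $C$ does not depend on $\mu$.

For part 3, counting dimensions gives a unit vector $h\in\mathcal F$ with $(\tilde S_t-S_t^0)h_t=0$ and $B_sh_s=0$ for all $s>t$. Obtain $h'$ from $h$ by minimizing the form of $\tilde H$ over the entries before time $t$. By (4) and the remark after it,

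$$h'^\top\tilde Hh'\le h^\top H^0h\to0.$$

The convergence is uniform on the unit sphere of $\mathcal F$. On the other hand, $h$ is constant on $[p,t]$, so

$$h'^\top Hh'\ge h_t^\top S_th_t\ge\tfrac12\sum_{s\ge p}\|B_sh_s\|^2 .$$

The right side is bounded away from zero by injectivity. So the least eigenvalue of $H^{-1}\tilde H$ tends to zero. The greatest equals 1, because $\tilde H\preceq H$ and $\hat S_1-\tilde S_1$ has rank at most $b<d$. □

### 4.2 A Vertex with Long Tight Intervals

We now construct a feasible $u$ on a window such that every tight box covers nearly the whole window. The argument of Theorem 3.4 limits the length of such a window to about $2\sqrt2a$. To reach that length we place extra energy near its two ends.

We use the entropy form of partial coloring (Beck, 1981; Spencer, 1985), together with two published facts.

- For an integer $r<N/2$, a subset of $\{\pm1\}^N$ with more than $\sum_{j\le r}\binom Nj$ elements contains two points at Hamming distance greater than $2r$ (Kleitman, 1966).
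- A standard Gaussian $p\times p'$ matrix has norm above $\sqrt p+\sqrt{p'}+\tau$ with probability at most $e^{-\tau^2/2}$ (Davidson and Szarek, 2001).

**Proposition 4.2.** *Fix $\epsilon\in(0,1)$ and put $\gamma=\epsilon/8$. There is $C=C(\epsilon)$ with the following property. Let $W$ be an interval of length $L$, put $N=bL$, and suppose*

$$C\le L\le(2\sqrt2-\epsilon)a,\qquad d\ge CN.$$

*Obtain the core $W^\circ$ by deleting $L_0=\lceil\gamma L\rceil$ times from each end of $W$. With probability at least $1-\epsilon$ there is a vector $u$ supported on $W$ such that:*

1. *$|g_i(I)|\le|I|+2a$ for all $i$ and all $I\subseteq W$, with equality only if $I\supseteq W^\circ$.*
2. *The linear forms $g_i(I)$ that attain equality span a space of dimension at least $(1-2\gamma)N$.*

*Proof.* Identify $W$ with $[1,L]$, and put $\Lambda=\log(d/N)$ and $\xi=(\epsilon/1000)^2$. We choose an integer $j_0$ large in terms of $\epsilon$, and then take $L$ and $\Lambda$ large. In particular $L_0\le1.5\gamma L\le L/4$.

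*Step 1: an energy profile.* Define

$$\nu_t=L+4a+\frac{2a^2}{L_0}\mathbf 1\{t\notin W^\circ\},\qquad\nu(I)=\sum_{t\in I}\nu_t .$$

Then $\nu(W)=(L+2a)^2\le25a^2$ and $\nu_t\le5a^2/(\gamma L)$.

An interval that does not contain the core meets at most one of the two end zones. For such an interval,

$$(|I|+2a)^2-\nu(I)\ge|I|^2-L|I|+2a^2\ge2a^2-L^2/4\ge\epsilon a^2/\sqrt2 .$$

Outside the core we have $\nu_t\ge2(L+2a)$, since $L_0L\le2a^2$. So deleting $j$ such times from $W$ leaves mass at most $(L+2a-j)^2$. Together these estimates give

$$\sqrt{\nu(I)}\le|I|+2a-\frac{\epsilon a}{15}\,\mathbf 1\{I\not\supseteq W^\circ\}. \tag{9}$$

*Step 2: a polytope.* For $0\le j\le j_1=\lceil\log_2L\rceil$, divide $(0,L]$ into $2^j$ equal half-open pieces. The nonempty sets of integers in these pieces are the *cells of level $j$*. Each has at most $3L2^{-j}$ elements, and the cells of level $j_1$ are singletons. A *coarse interval* is a union of consecutive cells of level $j_0$. There are at most $4^{j_0}$ coarse intervals.

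Let $\mathcal P\subset\mathbb R^N$ be defined by the following constraints, for every $i$:

- **(A)** $|g_i(I)|\le|I|+2a$ for $W^\circ\subseteq I\subseteq W$.
- **(B)** $|g_i(I)|\le\sqrt{\nu(I)}+\epsilon a/30$ for coarse $I$.
- **(C)** $|g_i(I)|\le a2^{-j/4}$ for cells $I$ of level $j>j_0$.

Every interval is a disjoint union of at most one coarse interval and at most two cells of each finer level. Choose $j_0$ so that $\sum_{j>j_0}2^{-j/4}\le\xi$. Under (C), the finer cells then contribute at most $2\xi a$ to $|g_i(I)|$.

Since $\epsilon/30+2\xi<\epsilon/15$, inequality (9) shows that every point of $\mathcal P$ satisfies claim 1. It remains to find a vertex determined mostly by constraints of type (A).

*Step 3: a point of $\mathcal P$ near the profile.* For $\chi\in\{\pm1\}^N$, define $u^\chi$ by $u^\chi_t=\chi_t\sqrt{\nu_t/(2\Lambda b)}$, where $\chi_t\in\{\pm1\}^b$. Thus

$$\|u_I^\chi\|^2=\frac{\nu(I)}{2\Lambda},\qquad\|u^\chi\|=\rho:=\frac{L+2a}{\sqrt{2\Lambda}} .$$

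Put $\vartheta_I=(1-\xi)\sqrt{\nu(I)}$ for coarse intervals and $\vartheta_I=a2^{-j/4}$ for cells of level $j>j_0$. For each constraint of type (B) or (C), round $g_i(I)/(2\vartheta_I)$, evaluated at $(1-2\xi)u^\chi$, to the nearest integer. Let $Y$ be the list of these integers, with $\chi$ uniformly random and independent of the measurements.

Over the joint randomness, each entry of $Y$ is the rounding of $Z/(2\tau)$, where $Z$ is a standard Gaussian. Here

$$\tau^2/2\ge(1+2\xi)\Lambda\quad\text{for coarse intervals},\qquad\tau^2/2\ge\frac{\gamma2^{j/2}}{15}\Lambda\ge j\Lambda\quad\text{at level }j>j_0,$$

provided $j_0$ is large. Such a rounding takes a value $l\ne0$ with probability at most $e^{-(2|l|-1)^2\tau^2/2}$. Its entropy is therefore $O(\tau^2e^{-\tau^2/2})$ for $\tau\ge2$. As $d=Ne^\Lambda$, the entropy of $Y$ is at most

$$Ne^\Lambda\cdot O\Big(4^{j_0}\Lambda e^{-(1+2\xi)\Lambda}+\sum_{j>j_0}2^jj\Lambda e^{-j\Lambda}\Big)=o(N)\qquad(\Lambda\to\infty).$$

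Conditioning on the measurements does not increase the average entropy. Put $\zeta=\gamma\xi^2/3$. By Markov's inequality, with probability at least $1-\epsilon/3$ the measurements are such that $Y$, as a function of $\chi$, has entropy below $\zeta^2N/2$ nats. Some value of $Y$ is then taken on more than

$$2^Ne^{-\zeta^2N/2}\ge\sum_{j\le(1-\zeta)N/2}\binom Nj$$

sign vectors. By Kleitman's theorem, two of them, $\chi$ and $\chi'$, agree in at most $\zeta N+2\le2\zeta N$ positions. Put

$$u'=(1-2\xi)(u^\chi-u^{\chi'})/2 .$$

Equality of the rounded lists gives $|g_i(I)|\le\vartheta_I$ at $u'$, so (B) and (C) hold. For any interval $I$, Step 2 and (9) give

$$|g_i(I)|\le(1-\xi)\sqrt{\nu(I)}+2\xi a\le|I|+2a,$$

so (A) holds too. Hence $u'\in\mathcal P$. By the bound on $\nu_t$, the positions where $\chi$ and $\chi'$ agree carry at most $\xi^2\rho^2$ of the squared norm of $u^\chi$. Thus $\|u'-u^\chi\|\le3\xi\rho$.

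*Step 4: a nearby vertex.* Apply Lemma 3.1 on $W$ with $n=N$, $K=1$ and $\eta=\min(\xi,\gamma4^{-j_0})$. For large $\Lambda$ it fails with probability at most $\epsilon/3$. Its first part, with constraint (A) for $I=W$, puts $\mathcal P$ inside the ball of radius $\rho/(1-\xi)$.

Let $u$ be a vertex of $\mathcal P$ that maximizes $\langle u^\chi,\cdot\rangle$. Comparison with $u'$ gives

$$\|u-u^\chi\|^2\le\rho^2\big[(1-\xi)^{-2}+1-2(1-3\xi)\big]\le9\xi\rho^2 .$$

Consequently $\sqrt{2\Lambda}\|u_I\|\le\sqrt{\nu(I)}+15\sqrt\xi\,a$ for every $I$.

*Step 5: counting constraints.* Choose $N$ linearly independent constraints that hold with equality at $u$. Since

$$(1+\xi)\big(\sqrt{\nu(I)}+15\sqrt\xi\,a\big)<\sqrt{\nu(I)}+\epsilon a/30,$$

part 2 of Lemma 3.1 shows that at most $4^{j_0}\eta N\le\gamma N$ of them have type (B).

For type (C), put $N_j=3N2^{-j}\ge1$. For a cell $I$ of level $j$ and a set $Q$ of at most $N_j$ coordinates, let $B_{I,Q}$ consist of the columns in $Q$ of the stacked matrices $B_t$, $t\in I$. There are at most $(ed/N_j)^{N_j}\le e^{N_j(\Lambda+j)}$ sets $Q$. The Gaussian norm bound with $\tau^2=6N_j(\Lambda+j)$ gives

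$$\|B_{I,Q}\|^2\le25N_j(\Lambda+j)$$

for all such $j,I,Q$, except with probability $\sum_{j>j_0}2^je^{-2(\Lambda+j)}\le\epsilon/3$.

Let $Q_I$ be the set of coordinates of the chosen constraints on a cell $I$ of level $j$. Linear independence gives $|Q_I|\le b|I|\le N_j$. Hence

$$|Q_I|\,a^22^{-j/2}=\|B_{I,Q_I}^\top u_I\|^2\le25N_j(\Lambda+j)\|u_I\|^2 .$$

Sum over cells and levels, using $\|u\|^2\le25a^2/\Lambda$. The number of chosen constraints of type (C) is at most $1875N\sum_{j>j_0}(1+j)2^{-j/2}$, which is below $\gamma N$ for large $j_0$. So at least $(1-2\gamma)N$ have type (A). □

### 4.3 The Rank Cannot Be Reduced

**Theorem 4.3.** *Fix $\epsilon\in(0,1)$. There is $C=C(\epsilon)$ with the following property. Suppose $C\le L\le(2\sqrt2-\epsilon)a$ and $d\ge CbL$. Fix any collection of windows of length $L$, with more than $2a$ time steps between consecutive windows, before the first and after the last.*

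*Each window is good with probability at least $1-\epsilon$, independently of the others, in the following sense. There are data $y$ for the Gaussian likelihood, depending on the $B_t$ but not on $\mu$, such that in every good window $[t_0+1,t_0+L]$, at $X^\mu$ and as $\mu\to0$:*

1. *For $1\le\tau\le(1-\epsilon)L$, any sweeps with $k_{t_0+\tau}<b(\tau-\epsilon L)$ have $\operatorname{cond}(\tilde H,H)\to\infty$.*
2. *For $1\le\tau\le L/2$, any positive definite matrices $Z_\mu$ that are diagonal plus a matrix of rank less than $b(\tau-\epsilon L)$ have $\operatorname{cond}(Z_\mu,S_{t_0+\tau})\to\infty$.*

*Proof.* Keep the notation of Proposition 4.2. Call a window good if the conclusion of that proposition holds and every submatrix of its stacked measurements has full rank. The second condition holds almost surely.

Let $u$ be the sum of the vectors from the good windows. An interval gains at most $2a$ in its bound on $|g_i(I)|$, beyond its length inside windows, for each window it meets. It gains more than $2a$ in length for each gap it crosses, and for each end of the record it reaches from a window. So $u$ is feasible, and every tight box lies in one good window and covers its core.

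In each good window, the images $\mathcal Bf$ of the tight boxes span a space of dimension at least $(1-2\gamma)N$. Their cone has nonempty interior in this space. Choose a point of the cone outside the finitely many proper subspaces spanned by subfamilies. Let $\bar X$ be the sum, over good windows, of the corresponding combinations of boxes, and put $y=\mathcal B\bar X+u$.

If either claim fails, the condition number stays bounded along a sequence on which $X^\mu\to X^*$. Fix the window in question. By part 1 of Lemma 4.1 and the choice of $\bar X$, the images of the layers of $X^*$ in this window span a space of dimension at least $(1-2\gamma)N$.

Up to sign, two such layers in the same coordinate differ only outside the core. All these differences together account for at most $2bL_0\le3\gamma N$ dimensions. So the layers occupy at least $(1-5\gamma)N$ distinct coordinates. Choose a set $Q$ of $\lceil(1-5\gamma)N\rceil\le b|W^\circ|$ of them, and let $\mathcal F$ be spanned by one layer from each. The measurements in the core are injective on $\mathcal F$.

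We may assume $\tau>\epsilon L$, so $t=t_0+\tau$ lies in the core. Let $p$ be the first time of the core. In part 3 of Lemma 4.1 we have $r\le b(L-\tau)$, and hence $\dim\mathcal F-r\ge b\tau-5\gamma N$. This proves claim 1.

For claim 2, rescale so that $S_t/\kappa\preceq Z_\mu\preceq S_t$ with $\kappa$ fixed. Use paths in $\mathcal F$ as trial paths for $S_t$. They have vanishing prior energy and meet only $b\tau$ measurements up to time $t$. So the principal submatrix $S_t[Q,Q]$ is bounded above by a fixed matrix of rank at most $b\tau$, plus $o(1)$.

Along a subsequence, $Z_\mu[Q,Q]$ therefore converges to $\Gamma^\top\Gamma$ for some $\Gamma$ with $b\tau$ rows. By part 2 of Lemma 4.1,

$$\Gamma^\top\Gamma\succeq\frac1{2\kappa}\sum_{s=p}^t(B_s^\top B_s)[Q,Q].$$

Split $Q$ into two nearly equal parts, and split the columns of $\Gamma$ accordingly into $\Gamma_1$ and $\Gamma_2$. Each has rank at least

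$$\min\{b(\tau-L_0),\lfloor|Q|/2\rfloor\}\ge b\tau-3\gamma N .$$

Sylvester's inequality gives $\operatorname{rank}(\Gamma_1^\top\Gamma_2)\ge b\tau-6\gamma N$. But $\Gamma_1^\top\Gamma_2$ is a limit of off-diagonal blocks of the $Z_\mu$, so its rank is less than $b\tau-\epsilon N$. This is a contradiction. □

**Remark 4.4.** Take $L=\lfloor(2\sqrt2-\epsilon)a\rfloor$ and $\tau=\lfloor(1-\epsilon)L\rfloor$. Claim 1 forces rank $(2\sqrt2-O(\epsilon))ab$, and the window can be placed in the range covered by Theorem 3.4. The constant $2\sqrt2$ is therefore optimal. Claim 2 forces rank $(\sqrt2-O(\epsilon))ab$ even with a freely chosen diagonal.

In a long record, packed windows force rank $\Omega(ab)$ at a constant fraction of all times. Shorter windows force maximal rank $\Omega(\min\{d,ab\})$ whenever $a$, $d/b$ and $T/a$ exceed an absolute constant.

## 5 Two Examples

### 5.1 Arbitrary Measurements Can Force Full Rank

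The upper bounds need an assumption on the measurements. Let $a=b=1$, $T=d\ge2$, and

$$B_t=\big(1-\tfrac1{2d}\big)\mathbf 1^\top+\tfrac12e_t^\top,\qquad u_t=1 .$$

Then $g_i([1,T])=T=\pi([1,T])$, while $0<g_i(I)\le|I|+\frac12<\pi(I)$ on every other interval. The tight boxes are exactly the $d$ positive boxes on $[1,T]$. Let $\bar X$ be their sum.

The stacked measurement matrix is invertible, so $X^*=\bar X$. Part 3 of Lemma 4.1 applies with $p=1$, $\dim\mathcal F=d$ and $r=d-t$. Bounded condition number therefore requires $k_t\ge t$ for every $t$, so the rank reaches $d$.

### 5.2 No Fixed Energy Threshold Suffices

The original LRBT rule keeps the fewest eigenvalues of $\tilde D_t^{-1}-(\hat S_t+E_t)^{-1}$ that carry a fraction $\theta$ of its trace. Take $a=b=1$, $d=T=3$, and

$$B_1=(\tfrac32,1,\tfrac32),\quad B_2=(\tfrac32,1,\tfrac12),\quad B_3=(-1,1,1),\quad y=(5,4,3).$$

The vector $u=(1,1,1)$ is feasible and has three tight boxes, all positive: coordinate 1 on $[1,2]$, and coordinates 2 and 3 on $[1,3]$. Their images are independent, and their sum $\bar X$ satisfies $y=\mathcal B\bar X+u$. Hence $X^*=\bar X$. By Lemma 4.1 with $[p,t]=[1,2]$, bounded condition number requires $k_2\ge2$.

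The energy rule discards nothing at time 1, where the rank is one. At time 2, Lemma 4.1 shows that the first diagonal entry of $\tilde D_2$ tends to zero and the other two are at least $c/\mu$, for some $c>0$. It also gives

$$M_2\succeq\tfrac12B_2^\top B_2+(c/\mu)\operatorname{diag}(0,1,1),$$

so $M_2^{-1}$ is bounded. Thus one eigenvalue of $\tilde D_2^{-1}-M_2^{-1}$ diverges, and the other two are $O(\mu)$.

For every fixed $\theta\in(0,1)$ the rule eventually chooses $k_2=1$, and the condition number diverges. The sufficiently large threshold in Theorem 3.4 of Pnevmatikakis and Paninski (2012) must therefore depend on $\mu$ if the approximation is to stay well conditioned. Algorithm 1 satisfies (6) with one tolerance for all $\mu$.

## 6 Discussion

Under white-noise measurements, the penalty ratio determines the worst-case rank of a fused-lasso sweep. The measurements limit the energy of the dual vector on every short interval, and this prevents most coordinates from staying active for long. The construction of Section 4 shows that data can use essentially all of this allowance.

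The closest earlier analyses are Pnevmatikakis and Paninski (2012) and its Kalman filtering development by Pnevmatikakis et al. (2014), whose rank estimates rest on the decay of the prior dynamics. Later low-rank filters include those of Schmidt et al. (2023), Bonnabel et al. (2024) and Pförtner et al. (2025), which concern Gaussian models and Riccati-type equations. For the fused lasso, Tibshirani et al. (2005) bound the number of nonzero constant blocks by the number of observations, under a nonredundancy condition. Here that number is $bT$, and the bound does not control how many blocks overlap one time. We know of no earlier a priori rank bound for the nonsmooth sweep beyond $\min\{d,bt\}$. Part 1 of Lemma 3.1 is a form of the inradius estimate for Gaussian polytopes (Gluskin, 1989), and its proof is the standard concentration and net argument.

The results have definite limits. The lower bound concerns sweeps and diagonal plus low rank representations, and does not bound the running time of every linear solver. Its data are chosen after the measurements. The upper bounds apply on or near the central path of (1). They do not cover Huber smoothing or an additional Gaussian random-walk term. It remains open what rank typical data require, and whether the factor $\log(2/\delta)$ in Theorem 3.3 can be reduced.
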